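\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\mathfrak d}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{\bf A Uniform Flux on Almost Every Analytic Boundary Arc Stabilizes the Planar Heat Equation, Except on Disks and Annuli}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an unstable heat equation on a fixed bounded Lipschitz domain in the plane. A Neumann actuator and a collocated sensor occupy a subarc of an analytic piece of the boundary, and the remaining boundary is held at zero temperature. One scalar input and one scalar output suffice for every reaction coefficient exactly when the mixed eigenvalues are simple and no eigenfunction is orthogonal to the actuator profile. We prove that the first property holds for almost every subarc. For any prescribed nonzero analytic profile, the second also holds for almost every subarc, unless the domain is a disk or a concentric annulus and the profile is constant. In that case it fails for every arc. The proof uses a Gram representation of the logarithmic singularity of the Dirichlet-to-Neumann kernel.
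\end{abstract}

\section{Introduction}

A heat equation with a source term has finitely many unstable modes, and spectral truncation reduces its stabilization to pole placement \cite{Tri,CT}. On an interval, one boundary input reaches every mode. In higher dimensions it may not. Feng, Lang and Liu \cite{FLL} combined truncation with dynamics compensation to obtain a scalar-input stabilizer and a scalar-output observer for
\begin{equation}\label{plant}
\left\{\begin{array}{ll}
w_t=\Delta w+\mu w&\mbox{in }\Omega,\\[1mm]
w=0\ \mbox{ on }\Gamma_0,\qquad \partial_\nu w=u&\mbox{on }\Gamma_1,\\[1mm]
y=w|_{\Gamma_1}.
\end{array}\right.
\end{equation}
Here $\mu>0$, $\Gamma_1$ is a connected open part of $\Gamma=\partial\Omega$, and $\Gamma_0=\Gamma\setminus\overline{\Gamma_1}$.

Let $H^1_{\Gamma_0}(\Omega)$ consist of the $H^1$ functions that vanish on $\Gamma_0$. Let $-A$ be the self-adjoint operator defined by the Dirichlet integral on this space, and let $(\lambda_j,\phi_j)$ be the eigenpairs of $A$. The design in \cite{FLL} assumes that all $\lambda_j$ are simple. It then builds from the eigenfunctions a profile $p$ such that $\int_{\Gamma_1}p\phi_j\ne0$ for the unstable modes. Simplicity can fail: for the square simulated in \cite{FLL}, $\lambda_2=\lambda_3=-5\pi^2/2$. Later designs handle multiple eigenvalues with several inputs and outputs \cite{MF,LMP}.

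In \eqref{plant}, the actuator region is also the Neumann part of the boundary, so moving the actuator changes $A$. This suggests a question. \emph{If the body and the profile are given, say $p\equiv1$, can both hypotheses be secured just by placing the actuator?} In the plane, a placement has only two parameters. We answer the question in the following setting.

\begin{assumption}\label{As}
The set $\Omega\subset\R^2=\mathbb C$ is a bounded Lipschitz domain. The curve $\gamma:J\to\Gamma$ is real analytic on an open interval $J$, has unit speed and curvature $\kappa$, and has $\Omega$ on its left. The profile $p:J\to\R$ is real analytic and not identically zero. The actuator occupies
\[
\Gamma_1=\gamma\big((\tau-\ep,\tau+\ep)\big),
\]
where $(\tau,\ep)$ is \emph{admissible}: $\ep>0$, $[\tau-\ep,\tau+\ep]\subset J$, and $\gamma$ is injective on this interval.
\end{assumption}

Call an eigenvalue of $-A$ \emph{hidden} if it has an eigenfunction $\phi\neq0$ with $\int_{\Gamma_1}p\phi=0$. Multiple eigenvalues are always hidden. Call $(\Omega,p)$ \emph{exceptional} if $\Omega$ is a disk or a concentric annulus and $p$ is constant. Under Assumption \ref{As}, Theorems \ref{main} and \ref{fb} give the following.
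\begin{itemize}
\item For almost every admissible $(\tau,\ep)$, all eigenvalues of $A$ are simple.
\item If $(\Omega,p)$ is not exceptional, then for almost every admissible $(\tau,\ep)$ no eigenvalue is hidden. The input $u=p\,u_0(t)$ and the measurement $\int_{\Gamma_1}py$ then stabilize \eqref{plant} for every $\mu$, at any exponential rate.
\item If $(\Omega,p)$ is exceptional, no arc permits this once $\mu$ is large.
\end{itemize}
For example, a uniform flux and the mean temperature suffice on almost every arc of a noncircular ellipse. They also suffice on almost every segment of a side of a square, although the Dirichlet multiplicities of the square are unbounded.

Generic simplicity is classical when the domain or the coefficients vary in an infinite-dimensional family \cite{Mi,Uh}. Spatially constant controls have been studied in that setting too. See \cite{CCG} for boundary controls, and the recent theorem of Boulard \cite{Bo} that all Dirichlet eigenfunctions of a generic domain have nonzero mean. Such results do not decide the question for a given domain.

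For a fixed domain, Gadyl'shin \cite{Ga} described how a multiple Dirichlet eigenvalue splits when a short Neumann arc is opened. Explicit constants for simple eigenvalues appear in \cite{AFL}, and \cite{HW} treats small windows through the Dirichlet-to-Neumann map, as we do. Hillairet and Judge \cite{HJ} proved simplicity for all but countably many lengths of a slit, assuming that the unslit domain has simple spectrum. We borrow their strategy of following analytic eigenvalue branches to length zero. To our knowledge, the nonvanishing of all the moments $\int_{\Gamma_1}p\phi_j$ on a fixed domain and the classification of the exceptions are new.

The main difficulty is that the leading term of a moment can vanish on a branch issuing from a multiple Dirichlet eigenvalue. The later terms involve global data of $\Omega$. We avoid computing them by treating $\log\ep$ as an independent variable. Analytic continuation in that variable replaces the unknown Dirichlet eigenfunctions by a kernel determined by the curvature.

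Section \ref{S2} computes this kernel, and Section \ref{S3} solves a model eigenvalue problem. Sections \ref{S4} and \ref{S5} treat short actuators and actuators of arbitrary length. Section \ref{S6} gives the feedback, and Section \ref{S7} concludes. One explicit calculation is deferred to the Appendix.

We write $A_D$ for the positive Dirichlet Laplacian and $\Sigma$ for its spectrum. The spectral parameter $z$ corresponds to $-\lambda$. Functions on an arc are identified with functions of arclength. Forms are extended bilinearly to complex functions, and $|D|$ is the Fourier multiplier $|\xi|$ on $\R$.

\section{Preliminaries on the Dirichlet-to-Neumann map}\label{S2}

We first move the eigenvalue problem to the boundary. Let $H\varphi$ be the harmonic extension of $\varphi\in H^{1/2}(\Gamma)$. For $z\notin\Sigma$, the solution of $(\Delta+z)w=0$ with trace $\varphi$ is $H\varphi+z(A_D-z)^{-1}H\varphi$. Pairing its normal derivative with $\psi$ gives
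\begin{equation}\label{dtn}
\dd_z(\varphi,\psi)=\int_\Omega\Big(\nabla H\varphi\cdot\nabla H\psi-zH\varphi\,H\psi-z^2H\psi\,(A_D-z)^{-1}H\varphi\Big).
\end{equation}
Hence $z\notin\Sigma$ is an eigenvalue of $-A$ exactly when $\dd_z$ is degenerate on the functions supported in $\overline{\Gamma_1}$. The null vectors are the traces of the eigenfunctions.

Let $z_*\in\Sigma$ have a real orthonormal eigenbasis $\Phi_1,\dots,\Phi_d$. Put $f_i=\partial_\nu\Phi_i$ along $\gamma$ and $F=(f_1,\dots,f_d)$. The $f_i$ are analytic on $J$, and they are linearly independent by Holmgren's theorem. Their Wronskian therefore has isolated zeros. Green's formula gives $z_*\int_\Omega\Phi_iH\varphi=-\int f_i\varphi$ for $\varphi$ supported on a subarc. By \eqref{dtn}, the principal part of $\dd_z$ at $z_*$ has the kernel
\begin{equation}\label{pole}
-\frac{F(s)\cdot F(t)}{z_*-z}.
\end{equation}

For $\re z>0$, put $a=\sqrt z/2$ and $g=\gamma'$, so that $g'=i\kappa g$. Let $T\mathbf e_n=\mathbf e_{n+1}$, $n\ge1$, be the shift on $\ell^2$. Solve
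\[
U'=aU\,(gT-g^{-1}T^*)
\]
with $U=I$ at one point of $J$. For $z>0$ the operator $U(s)$ is unitary. The vectors $\xi_n=g^nU\mathbf e_n$ then form an orthonormal frame, and
\begin{equation}\label{frame}
\xi_n'=a(\xi_{n+1}-\xi_{n-1})+in\kappa\,\xi_n,\qquad n\ge1,\quad \xi_0=0 .
\end{equation}
Define
\begin{equation}\label{LM}
L_z(s,t)=\frac z{2\pi}\re\langle\xi_1(t),\xi_1(s)\rangle,\qquad
M_z(s,t)=\frac z4\im\langle\xi_1(t),\xi_1(s)\rangle .
\end{equation}
The inner product equals $g(t)g(s)^{-1}[U(s)^{-1}U(t)]_{11}$, and conjugation interchanges $s$ and $t$. Thus $L$ is symmetric, $M$ is antisymmetric, and both extend holomorphically to $s,t$ near $J$ and $\re z>0$.

\begin{lemma}\label{kernel}
Let $\tau_0\in J$ and $\re z_0>0$. For $z\notin\Sigma$ near $z_0$ and functions supported near $\tau_0$, the form $\dd_z$ is the form of $|D|$ plus the integral form with kernel
\begin{equation}\label{ker}
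L_z(s,t)\log|s-t|+M_z(s,t)\sgn(s-t)+S_z(s,t).
\end{equation}
If $z_0\notin\Sigma$, then $S$ is holomorphic near $(s,t,z)=(\tau_0,\tau_0,z_0)$. If $z_0=z_*\in\Sigma$, the same holds for $S^*_z=S_z+F(s)\cdot F(t)/(z_*-z)$.
\end{lemma}

\begin{proof}
We use the classical complexification of an analytic boundary problem; see \cite{Le}. Extend $\gamma$ conformally near $\tau_0$, so that $\Omega$ corresponds locally to $\zeta=s+iy$ with $y>0$. Unit speed gives $\overline{g(\zeta)}=1/g(\bar\zeta)$. With $\eta=\bar\zeta$, the Helmholtz equation becomes
\[
\mathcal Lw:=\partial_\zeta\partial_\eta w+qw=0,\qquad q=a^2g(\zeta)/g(\eta).
\]
Let $w_n(\zeta,t)$ be the coordinates of $ag(t)U(\zeta)^{-1}U(t)\mathbf e_1$, and let $w_0=0$. Then $\partial_\zeta w_n=a(w_{n+1}/g-gw_{n-1})$. Define the holomorphic function
\[
W(\zeta,\eta,t)=\sum_{n\ge1}w_n(\zeta,t)\frac{Y^n}{n!},\qquad Y=a\int_\zeta^\eta\frac{d\sigma}{g(\sigma)} .
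\]
Termwise differentiation gives
\[
\partial_\zeta W=-\frac{a\,w_1}{g(\zeta)}-ag(\zeta)\sum_{n\ge1}w_n\frac{Y^{n+1}}{(n+1)!},
\]
so $\mathcal LW=0$. On $\zeta=t$ we have $W=ag(t)Y$, hence $\partial_\eta W=q$. Therefore
\[
\mathcal L\Big(\frac1{\zeta-t}-W\log(\zeta-t)\Big)=\frac{q-\partial_\eta W}{\zeta-t}
\]
is holomorphic. For real $z$ and $t$, put
\[
\Pi(\zeta,t)=-\frac1\pi\im\Big(\frac1{\zeta-t}-W(\zeta,\bar\zeta,t)\log(\zeta-t)\Big),
\]
and continue this expression analytically in the parameters.

The first term of $\Pi$ is the Poisson kernel of the half-plane. On $y=0$ we have $W=0$ and $\partial_yW=-2ia^2\langle\xi_1(t),\xi_1(s)\rangle$. Also $W/(\zeta-t)$ is bounded, and it tends to zero as $y\downarrow0$ when $s\neq t$. So for smooth $\varphi$, the function $\int\Pi(\cdot,t)\varphi(t)\,dt$ has trace $\varphi$. Its normal derivative is $|D|\varphi$ plus the integral of $\varphi$ against
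\[
\frac{2a^2}\pi\re\big(\langle\xi_1(t),\xi_1(s)\rangle\log(s-t+i0)\big)
=L_z\log|s-t|+M_z\big(\sgn(s-t)-1\big).
\]

Take a cutoff $\chi$ supported in the chart and equal to one near $\tau_0$. The exact Poisson kernel is $\chi\Pi+r$, where
\[
r=(A_D-z)^{-1}b,\qquad b=(\Delta+z)(\chi\Pi).
\]
The function $b$ is holomorphic in $(t,z)$ near $(\tau_0,z_0)$ with values in $L^2(\Omega)$. Near $\tau_0$ it is also jointly holomorphic in $(\zeta,\eta,t,z)$. Suppose that $z_0\notin\Sigma$. By analytic regularity up to the boundary \cite{MN}, $r$ extends holomorphically to a fixed smaller neighborhood of $\zeta=\eta=\tau_0$. It is bounded there in terms of $\|r\|_{H^1}$ and the bound for the extension of $b$, locally uniformly in $(t,z)$. Hence $S=\partial_\nu r-M$ is jointly holomorphic.

If $z_0=z_*$, apply the same argument to $(z_*-z)r$ and identify the principal part by \eqref{pole}. Density extends \eqref{ker} from smooth functions to $H^{1/2}$.
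\end{proof}

\section{A model eigenvalue problem}\label{S3}

After rescaling a short arc to $(-1,1)$, we shall meet $|D|$ perturbed by a large analytic kernel. This section analyzes that situation.

Let $V$ be the space of functions in $H^{1/2}(\R)$ supported in $[-1,1]$, with $(\phi,\psi)_V=\int\psi\,|D|\phi$. The Chebyshev polynomials $U_j$ of the second kind satisfy the classical identity $|D|(\sqrt{1-\sigma^2}\,U_j)=(j+1)U_j$ on $(-1,1)$. Hence the functions
\[
e_j=\frac{2^{j+1}j!}{\pi}\sqrt{1-\sigma^2}\,U_j(\sigma),\qquad j\geq 0,
\]
form an orthogonal basis of $V$, with $n_j:=(e_j,e_j)_V=\frac2\pi4^jj!(j+1)!$. Rodrigues' formula gives
\begin{equation}\label{mom}
\int e_j(\sigma)f(\tau+\ep\sigma)\,d\sigma=\ep^j\big(f^{(j)}(\tau)+\beta_j\ep^2f^{(j+2)}(\tau)+O(\ep^4)\big),\qquad\beta_j=\frac1{4(j+2)}.
\end{equation}
We also set $\beta_{-1}=1/4$, so that $n_{j-1}/n_j=\beta_{j-2}-\beta_{j-1}$ for $j\ge1$.

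Let $k(s,t)$ be symmetric and holomorphic near $(\tau_0,\tau_0)$. For ordinary differential operators $P,Q$, put $[P,Q]=(P\otimes Q)k(\tau,\tau)$. Let
\[
D_j=\det\big([\partial^i,\partial^l]\big)_{0\le i,l<j},\qquad D_0=1 .
\]
If $D_j\ne0$, there is a unique monic operator $P_j$ of order $j$ with $[P_j,\partial^i]=0$ for $i<j$. It satisfies $h_j:=[P_j,P_j]=D_{j+1}/D_j$. If no $D_j$ vanishes, differentiating the orthogonality relations in $\tau$ yields
\begin{equation}\label{rec}
\partial P_j=P_{j+1}+b_jP_j-r_jP_{j-1},\qquad b_j=\frac{h_j'}{2h_j},\quad r_j=\frac{h_j}{h_{j-1}},\quad r_0=0 .
\end{equation}
By \eqref{frame}, $\xi_1^{(j)}$ is $a^j\xi_{j+1}$ plus a combination of $\xi_1,\dots,\xi_j$. These derivatives are linearly independent, so \eqref{LM} gives
\begin{equation}\label{pos}
D_j>0\quad\mbox{for all $j$ when $k=L_z$ and $z>0$.}
\end{equation}

Fix $m\ge0$, and let $V_+$ be the closed span of the $e_j$ with $j>m$. Let $E_\ep$ multiply $e_j$ by $\ep^{m-j}$ for $j<m$ and act as the identity on $e_m$ and $V_+$. For $v=\sum_{j\le m}v_je_j+v_+$ with $v_+\in V_+$, set
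\[
\ell_v(f)=\ep^{-m}\int f(\tau+\ep\sigma)(E_\ep v)(\sigma)\,d\sigma .
\]
Elements of $V_+$ annihilate polynomials of degree at most $m$. So for analytic $f$, the expression $\ell_v(f)$ is holomorphic at $\ep=0$ and bounded in $v$. Its value at $\ep=0$ is $\sum_{j\le m}v_jf^{(j)}(\tau)$. For any kernel, write
\[
k[\phi,\psi]=\iint k(\tau+\ep\sigma,\tau+\ep\sigma')\psi(\sigma)\phi(\sigma')\,d\sigma\,d\sigma' .
\]
Given a bounded bilinear form $R$ on $V$, the model problem is to find $\rho$ and $\phi=E_\ep v$, with $v_m=1$, such that
\begin{equation}\label{model}
(\phi,\psi)_V+\ep^2R(\phi,\psi)=\rho\,\ep^{-2m}k[\phi,\psi]\qquad\mbox{for all }\psi=E_\ep\tilde v,\ \tilde v\in V .
\end{equation}
The right side equals $\rho(\ell_{\tilde v}\otimes\ell_v)k$, so the equation is holomorphic at $\ep=0$. We write $\ell=\ell_v$ for the functional of the solution.

\begin{lemma}\label{ift}
Let $R$ depend holomorphically on $(\ep,\tau)$, and let $R$ and $k$ depend holomorphically on further parameters. Suppose that $D_mD_{m+1}\ne0$ at a base point with $\ep=0$. There \eqref{model} has exactly one solution, for which
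\begin{equation}\label{lead}
\ell=P_m,\qquad\rho=n_m/h_m .
\end{equation}
It extends to a locally unique solution, holomorphic in all parameters and real for real data.
\end{lemma}

\begin{proof}
At $\ep=0$ the equations read
\[
\rho[\ell,\partial^i]=0\quad(i<m),\qquad\rho[\ell,\partial^m]=n_m,\qquad v_+=0 .
\]
They force \eqref{lead}. Their linearization in $((v_j)_{j<m},\rho,v_+)$ is block triangular, with invertible diagonal blocks $\rho([\partial^i,\partial^j])_{i,j<m}$, $h_m$ and $I$. The holomorphic implicit function theorem applies.
\end{proof}

\begin{lemma}\label{second}
Suppose in addition that $m\ge1$ and no $D_j$ vanishes. Let $f$ be analytic with $P_mf\equiv0$, and put $\vartheta=P_{m-1}f/h_{m-1}$. Then
\[
\ell(f)=\ep^2\big(\beta_m(h_m\vartheta)'+\beta_{m-2}h_m\vartheta'\big)+O(\ep^3).
\]
\end{lemma}

\begin{proof}
Put $B_j=b_0+\dots+b_{j-1}$, so that $P_j=\partial^j-B_j\partial^{j-1}+\cdots$. Let $u(s)=\ell(k(s,\cdot))$ and $u_i=u^{(i)}(\tau)$. At $\ep=0$,
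\[
u_i=0\ \ (i<m),\qquad u_m=h_m,\qquad u_{m+1}=B_{m+1}h_m,\qquad v_{m-1}=-B_m .
\]
We now compute modulo $O(\ep^3)$, omitting $u_i$ and $P_i$ with negative index.

Testing with $\tilde v=e_i$, $i<m$, gives $\ep^{2(m-i)}n_iv_i=\rho(u_i+\beta_i\ep^2u_{i+2})$. Hence $u_i=0$ for $i\le m-3$, and
\[
u_{m-2}=-\ep^2\beta_{m-2}h_m,\qquad
u_{m-1}=-\ep^2h_m\big((\beta_{m-2}-\beta_{m-1})B_m+\beta_{m-1}B_{m+1}\big).
\]
Testing in $V_+$ gives $\ep v_+=\ep^2(\beta_{m-1}-\beta_m)B_{m+1}e_{m+1}$. By \eqref{mom},
\[
\ell=\sum_{j\le m}v_j(\partial^j+\beta_j\ep^2\partial^{j+2})+\ep^2(\beta_{m-1}-\beta_m)B_{m+1}\partial^{m+1}.
\]
Write this as $\sum_{j\le m+2}C_jP_j$. Compare the two highest derivatives, and use $C_jh_j=(P_ju)(\tau)$ for $j<m$. This gives $C_j=0$ for $j<m-2$, and
\begin{align*}
C_{m+2}&=\ep^2\beta_m,& C_{m+1}&=\ep^2(\beta_mb_{m+1}+\beta_{m-1}b_m),\\
C_{m-2}&=-\ep^2\beta_{m-2}r_mr_{m-1},& C_{m-1}&=-\ep^2r_m(\beta_{m-2}b_{m-1}+\beta_{m-1}b_m).
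\end{align*}
Let $c_j=P_jf$. Since $c_m\equiv0$, \eqref{rec} gives $c_{m+1}=r_mc_{m-1}=h_m\vartheta$ and
\[
c_{m+2}+b_{m+1}c_{m+1}=(h_m\vartheta)',\qquad r_m(b_{m-1}c_{m-1}+r_{m-1}c_{m-2})=-h_m\vartheta' .
\]
In $\ell(f)=\sum C_jc_j$, the two terms containing $\beta_{m-1}$ cancel. The others give the stated formula.
\end{proof}

\section{Short actuators}\label{S4}

In this section we show that, for short arcs with a typical center, the following symmetry is the only source of hidden eigenvalues.

\begin{example}\label{disk}
Let $(\Omega,p)$ be exceptional. Reflection in the diameter through the midpoint of $\Gamma_1$ commutes with $A$. Every odd eigenfunction has zero mean on $\Gamma_1$. Let $z_{\rm odd}$ be the lowest Dirichlet eigenvalue with an odd eigenfunction, which does not depend on the diameter. By the variational principle on odd functions, every arc has a hidden eigenvalue $z\le z_{\rm odd}$.
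\end{example}

Return to a general domain, and fix $\tau_0\in J$ and $m\ge0$. Let $R_z$ be the form on $V$ with kernel
\[
L_z\log|\sigma-\sigma'|+M_z\sgn(\sigma-\sigma')+S_z,
\]
where $L_z,M_z,S_z$ are evaluated at $(\tau+\ep\sigma,\tau+\ep\sigma')$. Near $z_*\in\Sigma$, define $R_z^*$ in the same way with $S^*_z$ in place of $S_z$. By Lemma \ref{kernel}, the substitution $s=\tau+\ep\sigma$ turns $\dd_z$ into
\begin{equation}\label{scaled}
(\phi,\psi)_V+\ep^2R_z^*(\phi,\psi)+\ep^2\log\ep\;L_z[\phi,\psi]-\frac{\ep^2}{z_*-z}(F\cdot F)[\phi,\psi].
\end{equation}
We apply Lemma \ref{ift} to two families. All base points have $(\ep,\tau)=(0,\tau_0)$, and the local solutions fit together by uniqueness.

\emph{Family I.} Take $k=L_z$ and $R=R_z$. The base points are the $z\notin\Sigma$ with $\re z>0$ and $D_mD_{m+1}\ne0$. By \eqref{pos}, they form the complement of a discrete set in the half-plane. This set is connected and contains $(0,\infty)\setminus\Sigma$. Put $G(\ep,\tau,z)=\ell(p)$.

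\emph{Family II at $z_*\in\Sigma$.} Take $k=(1-\omega)L_z+\omega F\cdot F$ and $R=R_z^*$. The base points are $z=z_*$, $0\le\omega<1$. They are allowed by \eqref{pos}, and $\rho>0$ at each of them. Put $\rho_0=(1-\omega)\rho$ and $\rho_1=\omega\rho$, and consider the constraint
\begin{equation}\label{con}
\rho_1(z_*-z)=\ep^{2m+2}.
\end{equation}
Near base points with $\omega>0$, it determines $z=z_*+O(\ep^{2m+2})$ as a holomorphic function of $(\ep,\tau,\omega)$. With this choice of $z$, put $G_{z_*}(\ep,\tau,\omega)=\ell(p)$.

Under \eqref{con}, Family II is the null vector equation for \eqref{scaled}, with $\log\ep$ replaced by the free quantity $-\rho_0\ep^{-2m-2}$. Below, ``$\equiv0$'' means vanishing near one base point, or equivalently near all of them.

\begin{lemma}\label{node}
For every $z_*\in\Sigma$, we have $G_{z_*}\equiv0$ if and only if $G\equiv0$.
\end{lemma}

\begin{proof}
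Near $\omega=0$ we may use $\rho_1$ instead of $\omega$ as a parameter of Family II. For small $\delta>0$, consider the real box
\[
|\tau-\tau_0|<\delta,\qquad0<\rho_1<\delta,\qquad0<z_*-z<\delta,
\]
and define $\ep>0$ on it by \eqref{con}. Then $\ell(p)$ is real analytic on this connected box.

Near a boundary point with $\tau=\tau_0$, $z=z_*$ and $\rho_1>0$, this function is $G_{z_*}$ on an open set of real $(\ep,\tau,\omega)$.

Now take a boundary point with $\tau=\tau_0$, $\rho_1=0$ and $z<z_*$. By \eqref{con} and the definition of $S^*$, the pair $(v,\rho_0)$ solves the equation of Family I. Near this boundary point it is close to the solution \eqref{lead} for $k=L_z$. By local uniqueness, our function is $G$ on an open set of real $(\ep,\tau,z)$.

Each of the two identities is therefore equivalent to vanishing on the box.
\end{proof}

\begin{lemma}\label{rigid}
If $G\equiv0$ for some $\tau_0$ and $m$, then $(\Omega,p)$ is exceptional.
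\end{lemma}

\begin{proof}
\emph{Step 1: the profile and the curvature are constant.} By \eqref{lead} and analyticity, $P_mp=0$ on $J$ for $k=L_z$ and every $z\in(0,\infty)\setminus\Sigma$. Lemma \ref{curv} in the Appendix shows that $m$ is odd and $p$ is constant, and that $\kappa$ is constant if $m\ge3$.

If $m=1$, then \eqref{frame} gives $h_0=z/(2\pi)$ and $h_1=h_0(a^2+\kappa^2)$. Apply Lemma \ref{second} to $f=p$, for which $\vartheta=p/h_0$ is a nonzero constant. It gives $h_1'=0$, so $\kappa$ is again constant.

By \eqref{frame}, all $t$-derivatives of $\langle\xi_1(t),\xi_1(s)\rangle$ at $t=s$ are now independent of $s$. Hence $L_z$ is an even function of $s-t$, and $M_z$ is an odd one.

\emph{Step 2: the first Dirichlet eigenfunction has constant flux on $\gamma$.} Let $z_*=\min\Sigma$, with normalized positive eigenfunction $\Phi$. Then $F=f=\partial_\nu\Phi$ is scalar. Lemma \ref{node} gives $G_{z_*}\equiv0$. Since $p$ is a nonzero constant, the solution of Family II under \eqref{con} satisfies $\int\phi=0$.

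Take real parameters with $\ep>0$. The primitive $\Psi(\sigma)=\int_{-1}^\sigma\phi$ belongs to $V$, and we use it as a test function in \eqref{model}, as in a Pohozaev identity. An even convolution form vanishes on the pair $(\Psi',\Psi)$. This removes $|D|$ and every term containing $L_z$ or $M_z$, leaving
\[
\ep^{2m+2}S_z^*[\phi,\Psi]=\rho_1(f\otimes f)[\phi,\Psi].
\]
Let $f^\flat$ and $S^\flat$ be primitives in $s$ of $f$ and $S^*_z$. Integration by parts gives
\[
\rho_1\,\ell(f)\,\ell(f^\flat)=\ep^{2m+2}(\ell\otimes\ell)S^\flat .
\]
The factors are power series in $\ep$ whose coefficients are analytic in $(\tau,\omega)$, and $\rho_1\neq0$. So for one fixed $\tilde f\in\{f,f^\flat\}$ we have $\ell(\tilde f)=O(\ep^{m+1})$.

Since $z-z_*=O(\ep^{2m+2})$, the same estimate holds in Family II with $z$ frozen at $z_*$. The coefficients of that family are analytic at $\omega=0$, so the estimate holds there too. At $\omega=0$ we have $k=L_{z_*}$. The $h_j$ are then positive constants, $b_j=0$, and the $P_j$ have constant coefficients.

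By \eqref{lead}, $P_m\tilde f=0$. For $m=1$ this says that $\tilde f'=0$. For $m\ge3$, Lemma \ref{second} also gives $(P_{m-1}\tilde f)'=0$. Thus $P_m$ and $P_{m-1}$ both annihilate $\tilde f'$, and running \eqref{rec} downward gives $\tilde f'=0$. In all cases $f$ is constant.

\emph{Step 3: symmetry.} We finish with a unique continuation argument of the kind used for partially overdetermined problems \cite{FG}. The curve $\gamma$ lies on a line or a circle. Let $Z$ be the infinitesimal translation or rotation equal to $\gamma'$ along it. The function $Z\Phi$ solves $(\Delta+z_*)Z\Phi=0$ in $\Omega$. Along $\gamma$ it satisfies $Z\Phi=0$ and $\partial_\nu Z\Phi=f'=0$. By Holmgren's theorem and connectedness, $Z\Phi=0$ in $\Omega$.

Since $\Omega$ is Lipschitz, $\Phi$ is continuous on $\overline\Omega$ and vanishes on $\Gamma$. Along an orbit of $Z$ starting in $\Omega$, it is a positive constant, so the orbit never leaves $\Omega$. Boundedness excludes translations. Thus $\Omega$ is a rotation-invariant Lipschitz domain, that is, a disk or a concentric annulus.
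\end{proof}

The simplicity statement in the next theorem is essentially the splitting studied in \cite{Ga}. The new part concerns hidden eigenvalues.

\begin{theorem}\label{short}
Under Assumption \ref{As}, there is a countable set $\mathcal C\subset J$ with the following property. For every $\tau\in J\setminus\mathcal C$, every $\mu>0$, and all sufficiently small $\ep>0$, the eigenvalues of $-A$ in $(0,\mu]$ are simple. If $(\Omega,p)$ is not exceptional, none of them is hidden.
\end{theorem}

\begin{proof}
As $\ep\downarrow0$, the spaces $H^1_{\Gamma_0}(\Omega)$ decrease to $H^1_0(\Omega)$. By the min-max principle and compact embedding, the $j$th eigenvalue of $-A$ tends to the $j$th eigenvalue of $A_D$. It therefore suffices to treat the $d$ eigenvalues that tend to a fixed $z_*\in\Sigma$ of multiplicity $d$.

Discard the zeros of the Wronskian of $F$, and let $\tau_0$ be any other point. For $m<d$, the kernel $F\cdot F$ has $D_m,D_{m+1}>0$. So $\omega=1$ is also a base point of Family II. Near it, impose \eqref{con} and use $\rho_0$ instead of $\omega$ as a parameter. Now set
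\[
\rho_0=-\ep^{2m+2}\log\ep .
\]
Then \eqref{model} says that $\phi\neq0$ is a null vector of \eqref{scaled}. We obtain eigenvalues $z_m(\ep)$ of $-A$ with
\[
z_*-z_m(\ep)\sim\frac{h_m}{n_m}\ep^{2m+2},\qquad m=0,\dots,d-1,
\]
where $h_m>0$ is computed from $F\cdot F$. These $d$ numbers are distinct for small $\ep$. Hence they are simple and exhaust the eigenvalues tending to $z_*$.

The eigenfunction for $z_m(\ep)$ has moment $\ep^{m+1}G_{z_*}$. Expand
\[
G_{z_*}=\sum_{i,j\ge0}g_{ij}(\tau)\,\ep^i\rho_0^j .
\]
Suppose that $(\Omega,p)$ is not exceptional. By Lemmas \ref{node} and \ref{rigid}, some $g_{ij}$ is not identically zero. Discard its countably many zeros near $\tau_0$. For a remaining $\tau$, let $n$ be the least value of $i+(2m+2)j$ with $g_{ij}(\tau)\ne0$. Our choice of $\rho_0$ gives
\[
G_{z_*}=\ep^n\big(Q(\log\ep)+o(1)\big)
\]
with a nonzero polynomial $Q$. So the moment is nonzero for all small $\ep$. Countably many choices of $z_*$, $m$ and $\tau_0$ cover all cases.
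\end{proof}

\section{Actuators of arbitrary length}\label{S5}

We now fix the center $\tau$ and vary the length. Let $(\tau,\ep_0)$ be admissible. Use the conformal coordinate $\zeta=s+iy$ near $[\tau-\ep_0,\tau+\ep_0]$. It preserves the Dirichlet integral, and the area density is $\varrho=|\gamma'(\zeta)|^2$.

Let $X$ be a smooth vector field, compactly supported in the chart and tangent to the real axis, with $X(\tau\pm\ep_0)=\pm1$. The map $\mathrm{id}+(\ep-\ep_0)X$ carries the arc of half-length $\ep_0$ to that of half-length $\ep$. Pull back the Dirichlet integral and multiply functions by the square root of the Jacobian. Since $\varrho$ is analytic, this gives a self-adjoint holomorphic family of type (B) with compact resolvent.

For such a family, all eigenvalues and a complete orthonormal set of eigenfunctions can be chosen analytic on a common real interval about $\ep_0$ \cite[Theorem VII.3.9 and Remark VII.4.22]{Ka}. We call them branches and denote them by $(z_i,\phi_i)$, with $\phi_i$ real. The eigenvalue equation shows that the pulled-back $\phi_i$ are analytic in $H^1$. Their moments $\int_{\Gamma_1}p\phi_i$ are therefore analytic in $\ep$. Differentiating the form gives, on each branch,
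\begin{equation}\label{had}
z'=\iint\Big(\dv X\,|\nabla\phi|^2-2\,DX\nabla\phi\cdot\nabla\phi-z\dv(\varrho X)\phi^2\Big)ds\,dy .
\end{equation}
In particular, $|z_i'|\le Cz_i$ locally in $\ep$, uniformly in $i$.

A branch could conceivably cross infinitely many others and escape to infinity as $\ep\downarrow0$. Theorem \ref{short} would then say nothing about it. The corresponding issue for slits is treated in \cite{HJ}. In our setting it can be excluded directly.

\begin{lemma}\label{bounded}
Suppose that $z:(0,\ep_1)\to\R$ coincides locally with analytic branches. Then $z$ is bounded as $\ep\downarrow0$.
\end{lemma}

\begin{proof}
Throughout, $\ep$ is small and $\phi$ is the normalized eigenfunction of the branch. Let $\mathbb B_r$ be the upper half-disk of radius $r$ about $\tau$. In \eqref{had}, take $X=\chi(|\zeta-\tau|)(\zeta-\tau)/\ep$.

First let $\chi$ be a fixed cutoff with small support, equal to one near zero, with $0\le\chi\le1$ and $|r\chi'(r)|\le1/10$. The two gradient terms in $\ep z'$ together contribute at most $z/10$ in absolute value. If the support is small enough, $\ep|\dv(\varrho X)|\le\frac{12}5\varrho$. Thus $\ep|z'|\le\frac52z$, and
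\begin{equation}\label{crude}
z\le C\ep^{-5/2}.
\end{equation}
Next let $\chi$ cut off between $\ep$ and $2\ep$. This gives $\ep|z'|\le C\mathcal E$, where $\mathcal E=\int_{\mathbb B_{2\ep}}(|\nabla\phi|^2+z\phi^2)$. It suffices to prove that
\begin{equation}\label{noncon}
\mathcal E\le C\ep^\delta z\qquad\mbox{for some }\delta>0,
\end{equation}
since then $(\log z)'$ is integrable at zero.

\emph{Case $z\le1/\ep$.} Put $I(r)=\int_{\mathbb B_r}|\nabla\phi|^2$. For $r\ge\ep$, the function $\phi$ vanishes on the flat sides of $\mathbb B_{2r}\setminus\mathbb B_r$. Poincar\'e's inequality therefore holds on this half-annulus and on $\mathbb B_{2r}$. Combining it with Caccioppoli's inequality gives
\[
I(r)\le C\big(I(2r)-I(r)\big)+Czr^2I(2r).
\]
So $I(r)\le\theta I(2r)$ for $\ep\le r\le c\sqrt\ep$, with fixed $c>0$ and $\theta<1$. Iteration gives $I(2\ep)\le C\ep^\delta z$. Poincar\'e's inequality on $\mathbb B_{2\ep}$ then yields \eqref{noncon}.

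\emph{Case $z>1/\ep$.} We prove a boundary layer estimate with the exponent familiar from Tataru's trace bounds \cite{Ta}. Let $\psi=\chi\phi$, where $\chi=\chi_1(s)\chi_2(y)$ is a fixed cutoff equal to one near $\tau$. Then $\Delta\psi+z\varrho\psi=b$, with $\|b\|_{L^2}+\|\nabla\psi\|_{L^2}\le C\sqrt z$. For $y>0$, put
\[
Q(y)=\int\psi^2ds,\qquad\mathcal H(y)=\int(\psi_y^2-\psi_s^2+z\varrho\psi^2)\,ds .
\]
Differentiation gives
\[
\mathcal H'=\int(2b\psi_y+z\varrho_y\psi^2)\,ds,\qquad Q''=4\int\psi_y^2ds-2\mathcal H+2\int b\psi\,ds .
\]
The first identity shows that $|\mathcal H|\le Cz$. With $h=z^{-1/3}$, the second then gives
\begin{equation}\label{conv}
Q'(y_2)\ge Q'(y_1)-Cz^{2/3},\qquad0<y_1<y_2\le2h .
\end{equation}
Test the eigenvalue equation with $\chi^2\phi$ times a function of $y$. For small $y_1$ this yields
\begin{equation}\label{strip}
\tfrac12Q'(y_1)=\iint_{0<y<y_1}\big(|\nabla\psi|^2-z\varrho\psi^2-|\nabla\chi|^2\phi^2\big)\,ds\,dy .
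\end{equation}
In particular $Q'(0+)=0$, so \eqref{conv} gives $Q'\ge-Cz^{2/3}$ on $(0,h)$.

For the upper bound, suppose that the right side of \eqref{conv} equals $K>0$ at some $y_1\le h$. Then $Q(y)\ge K(y-y_1)$ on $(y_1,2h)$, so $Kh^2/2\le\int Q\le C$. Thus $|Q'|\le Cz^{2/3}$ on $(0,h)$. Since $\int Q\le C$, we also get $Q\le Cz^{1/3}$ there.

By \eqref{crude}, $2\ep<h$. Hence \eqref{strip} gives
\[
\mathcal E/z\le C\big(z^{-1/3}+\ep z^{1/3}\big)\le C\big(\ep^{1/3}+\ep^{1/6}\big),
\]
which proves \eqref{noncon}.
\end{proof}

\begin{theorem}\label{main}
Let Assumption \ref{As} hold, and let $\mathcal C$ be the countable set of Theorem \ref{short}. Let $(\tau,\ep_1)$ be admissible with $\tau\notin\mathcal C$, and let $\mu>0$.
\begin{enumerate}
\item[(i)] There are only finitely many $\ep\in(0,\ep_1]$ for which $-A$ has a multiple eigenvalue in $(0,\mu]$.
\item[(ii)] If $(\Omega,p)$ is not exceptional, there are only finitely many $\ep\in(0,\ep_1]$ for which $-A$ has a hidden eigenvalue in $(0,\mu]$.
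\end{enumerate}
Consequently, outside a meager set of admissible $(\tau,\ep)$ of measure zero, all eigenvalues are simple and, if $(\Omega,p)$ is not exceptional,
\[
\int_{\Gamma_1}p\,\phi_j\ne0\qquad\mbox{for every }j\ge1 .
\]
If $(\Omega,p)$ is exceptional, every admissible arc has a hidden eigenvalue in $(0,z_{\rm odd}]$.
\end{theorem}

\begin{proof}
We prove (ii). On an interval carrying the branches, $z_i(\ep)$ is hidden exactly when one of the analytic functions
\begin{equation}\label{fns}
\int_{\Gamma_1}p\,\phi_i,\qquad z_i-z_j\quad(j\ne i)
\end{equation}
vanishes at $\ep$. There are countably many of them. So a branch that is hidden at uncountably many points is hidden on its whole interval.

Suppose that one of the functions \eqref{fns} vanishes identically. We then have an analytic function $z$ on an interval $(\ep_2,\ep_3)$ whose values are hidden eigenvalues. If $\ep_2>0$, take the branches about $\ep_2$. One of them agrees with $z$ at uncountably many points, hence on the whole overlap. That branch is hidden throughout its interval, and it extends $z$ to the left.

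In this way $z$ extends to $(0,\ep_3)$, coincides locally with branches, and remains hidden. By Lemma \ref{bounded} it is bounded near zero. This contradicts Theorem \ref{short}.

Thus all the functions \eqref{fns} have isolated zeros. Since $|z_i'|\le Cz_i$, only finitely many branches enter $(0,\mu]$ near a given $\ep_0$. The lengths in (ii) therefore have no accumulation point in $(0,\ep_1]$. Theorem \ref{short} excludes accumulation at zero. This proves (ii). The same argument, using only the functions $z_i-z_j$, proves (i).

For fixed $\mu$, the admissible pairs with a hidden eigenvalue in $(0,\mu]$ form a relatively closed set. To see this, pull back to a fixed arc and pass to the limit in normalized eigenfunctions. Using two orthonormal eigenfunctions gives the same statement for multiple eigenvalues. By (i), (ii) and Fubini's theorem, the relevant closed sets have measure zero, so they are nowhere dense. Now take the union over integer $\mu$. The last assertion is Example \ref{disk}.
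\end{proof}

\section{Output feedback}\label{S6}

It remains to translate Theorem \ref{main} into a statement about \eqref{plant}. The design is the standard spectral truncation \cite{Tri,CT,FLL}, and we include its short proof. Take
\begin{equation}\label{io}
u=p\,u_0(t),\qquad y_0(t)=\int_{\Gamma_1}p\,y .
\end{equation}
Let $b\in H^1_{\Gamma_0}(\Omega)'$ be the functional $b^*f=\int_{\Gamma_1}pf$, and extend $A$ through its form. The plant becomes $\dot w=(A+\mu)w+bu_0$, $y_0=b^*w$. Consider the observer-based controller
\begin{equation}\label{ctrl}
\left\{\begin{array}{l}
\displaystyle\dot{\hat w}=(A+\mu)\hat w+bu_0+(b^*\hat w-y_0)\sum_{j=1}^Nk_j\phi_j,\\
\displaystyle u_0=\sum_{j=1}^Nl_j\langle\hat w,\phi_j\rangle_{L^2(\Omega)} .
\end{array}\right.
\end{equation}

\begin{theorem}\label{fb}
Let Assumption \ref{As} hold.
\begin{enumerate}
\item[(i)] Suppose that no eigenvalue is hidden, as is the case for almost every admissible arc when $(\Omega,p)$ is not exceptional. For all $\mu,\alpha>0$, there are $N$ and real gains $k_j,l_j$ such that \eqref{plant}, \eqref{io} and \eqref{ctrl} generate an analytic semigroup on $L^2(\Omega)^2$ with norm at most $Ce^{-\alpha t}$.
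\item[(ii)] If some eigenvalue $z\le\mu$ of $-A$ is hidden, there is an initial state whose solution does not tend to zero for any $u_0\in L^2_{\rm loc}[0,\infty)$. This occurs for every arc when $(\Omega,p)$ is exceptional and $\mu\ge z_{\rm odd}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $N$ such that $\lambda_j+\mu<-\alpha$ for $j>N$. Put $\Lambda=\mathrm{diag}(\lambda_j+\mu)_{j\le N}$ and $\mathbf b=(b^*\phi_j)_{j\le N}$. The diagonal entries of $\Lambda$ are distinct, and the entries of $\mathbf b$ are nonzero. By pole placement, choose a row $l$ and a column $k$ so that $\Lambda+\mathbf bl$ and $\Lambda+k\mathbf b^\top$ have their spectra in $\re\lambda<-\alpha$.

In the variables $w$ and $e=\hat w-w$, the feedback terms perturb the quadratic form by at most $C\|(w,e)\|_{H^1}\|(w,e)\|_{L^2}$. The generator is therefore sectorial with compact resolvent, and it suffices to locate its eigenvalues.

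Let $(w,e)$ be an eigenvector. If $e$ has a nonzero component with index $j>N$, the eigenvalue is $\lambda_j+\mu$. If $e\ne0$ has no such component, it is an eigenvalue of $\Lambda+k\mathbf b^\top$. If $e=0$ and one of the first $N$ components of $w$ is nonzero, it is an eigenvalue of $\Lambda+\mathbf bl$. In the remaining case $u_0=0$, and it is again $\lambda_j+\mu$ with $j>N$. This proves (i).

For (ii), let $\phi$ be an eigenfunction for $z$ with $b^*\phi=0$. Then $\langle w(t),\phi\rangle=e^{(\mu-z)t}\langle w(0),\phi\rangle$ for every input. Take $w(0)=\phi$.
\end{proof}

\section{Conclusions}\label{S7}

On an analytic piece of the boundary of a planar Lipschitz domain, the simplicity hypothesis of \cite{FLL} holds for almost every placement of the actuator. The profile need not be built from the eigenfunctions: any prescribed nonzero analytic profile works for almost every placement, except a constant one on a disk or a concentric annulus.

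The argument does not locate the bad placements or bound the gains. It does not cover nonanalytic arcs, arcs containing a corner such as the one simulated in \cite{FLL}, or dimensions $n\ge3$.

\section{Appendix}

\begin{lemma}\label{curv}
Let $k=L_z$, and suppose that $P_mp\equiv0$ on $J$ for an unbounded set of $z>0$. Then $m$ is odd and $p$ is constant. If $m\ge3$, then $\kappa$ is constant as well.
\end{lemma}

\begin{proof}
We let $a=\sqrt z/2\to\infty$. Define $X_{-1}=0$, $X_0=\xi_1$ and $X_{j+1}=X_j'/a+X_{j-1}$. Then $a^jX_j$ is $\xi_1^{(j)}$ plus a real combination of lower derivatives. So $h_j/(h_0a^{2j})$ is the squared distance from $X_j$ to the real span of $X_0,\dots,X_{j-1}$.

By \eqref{frame}, $X_j-\xi_{j+1}$ lies in the complex span of $\xi_1,\dots,\xi_j$. Its coefficients are polynomials in $1/a$, $\kappa$ and the derivatives of $\kappa$. Moreover,
\[
X_j=\xi_{j+1}+\frac{i\kappa}aY_j+O(a^{-2}),\qquad Y_{j+1}=\mathcal TY_j+Y_{j-1}+(j+1)\xi_{j+1},
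\]
where $\mathcal T\xi_n=\xi_{n+1}-\xi_{n-1}$ and $Y_{-1}=Y_0=0$. Substitution verifies the solution
\[
Y_j=\frac{j+1}2\sum_{0\le l<j/2}(-1)^l(j-2l)\,\xi_{j-2l},\qquad N_j:=\|Y_j\|^2=\frac{j(j+1)^3(j+2)}{24}.
\]
The vector $iY_j$ is orthogonal to every $\xi_n$ for the real inner product. So the projection of $X_j$ onto the real span above is $O(a^{-2})$, and
\[
\frac{h_j}{h_0a^{2j}}=1+\frac{N_j\kappa^2}{a^2}+O(a^{-3}),\qquad
\sqrt{r_j}=a\Big(1+\frac{(N_j-N_{j-1})\kappa^2}{2a^2}+O(a^{-3})\Big).
\]
The first quantity is a ratio of Gram determinants and is analytic in $(\tau,1/a)$ at $1/a=0$. These expansions may therefore be differentiated in $\tau$.

Put $\hat c_j=\sqrt{h_0/h_j}\,P_jp$. Since $h_0$ is constant, \eqref{rec} becomes
\[
\hat c_0=p,\qquad\sqrt{r_{j+1}}\,\hat c_{j+1}=\hat c_j'+\sqrt{r_j}\,\hat c_{j-1}.
\]
Induction gives
\[
\hat c_{2i}=p+O(a^{-2}),\qquad\hat c_{2i+1}=\frac{(i+1)p'}a+O(a^{-3}).
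\]
As $\hat c_m\equiv0$ and $p\not\equiv0$, the index $m$ is odd and $p'=0$. Normalize $p=1$. A second induction gives
\[
\hat c_{2i}=1-\frac{A_i\kappa^2}{2a^2}+O(a^{-3}),\qquad
\hat c_{2i+1}=-(A_1+\dots+A_i)\frac{\kappa\kappa'}{a^3}+O(a^{-4}),
\]
where
\[
A_i=\sum_{l=1}^i(N_{2l}-2N_{2l-1}+N_{2l-2}).
\]
The sequence $N_j$ is strictly convex, so $A_i>0$ for $i\ge1$. If $m\ge3$, it follows that $\kappa\kappa'=0$. Hence $\kappa$ is constant.
\end{proof}

\end{document}
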